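# The Labeling Rate Determines the Approximability of the Transductive SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the soft-margin transductive support vector machine (TSVM) objective can be minimized in polynomial time. In the transductive model, $n$ points and their labels are fixed, and each label is revealed independently with probability $p$. For every fixed $p$, we show that the best approximation ratio lies between $1/(24p)$ and $8/p$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The upper bound is attained by a supervised SVM that discards the unlabeled points. The answer changes when the benchmark is the objective value of the true labeling. For that benchmark we give a polynomial-time algorithm with ratio $O(p^{-2/3}\log^{1/3}n)$, and we prove that the exponent $2/3$ is optimal, even on separable data. The algorithm filters the undecided points through their second-moment matrix. Each such point then becomes either easy to learn from few labels or easy to move off the boundary by random noise. Finally, when an adversary chooses the labeled set, the best ratio is $n^{2/3}$ up to a factor $n^{\varepsilon}$.

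## 1 Introduction

Many semi-supervised methods assume that a good decision boundary passes far from the data. The TSVM, also called the semi-supervised SVM, is the classical formulation of this assumption (Vapnik, 1998; Bennett and Demiriz, 1998; Joachims, 1999). It minimizes the SVM objective jointly over the hyperplane and the missing labels. This problem is nonconvex, and a large literature is devoted to solving it in practice. To our knowledge, it has remained open how close to the optimum an efficient algorithm can be guaranteed to come.

Hardness results for fully unlabeled data do not answer this question. In transduction the labeled points are a random sample, so any large group of points reveals some of its labels. A reduction cannot hide a solution in such a group. The question is how much the revealed labels simplify the optimization.

This paper answers that question for the soft-margin objective with fixed penalties. We consider two benchmarks. One is the TSVM optimum. The other is the value of the SVM trained on all the true labels. They are comparable whenever the true labeling is close to optimal, which is the premise of the method. Nevertheless, their approximation thresholds have different exponents.

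Section 1.1 reviews earlier work, Section 1.2 lists our results, and Section 1.3 fixes notation. Section 2 states the problem, Section 3 describes the algorithm, and Section 4 gives the guarantees and matching lower bounds. Section 5 concludes. The proofs are in the appendices.

### 1.1 Prior works

Algorithms for the TSVM include mixed-integer programming (Bennett and Demiriz, 1998), label switching (Joachims, 1999), semidefinite relaxation (De Bie and Cristianini, 2003), and the concave-convex procedure (Collobert et al., 2006). Chapelle et al. (2008) survey them. These methods either have no polynomial bound on their running time or have no guarantee on their approximation ratio. Blum and Balcan (2007) raised the broader problem of obtaining efficient semi-supervised algorithms without strong distributional assumptions.

The closest work is that of Karnin et al. (2012). They note the lack of guarantees for these methods and study the hard-margin problem without labels. They rule out an approximation scheme. They also show how to retain a fraction $\alpha$ of the optimal margin on all but an $O(\alpha)$ fraction of the points. Luo et al. (2007) obtain ratio $O(n^2)$ for the squared norm in the same problem. Both papers use Gaussian rounding, as we do, and neither treats labeled data. Under lattice assumptions, detecting a hidden direction with low-density gaps is also hard on average (Bruna et al., 2021). Approximation with a random part of a solution revealed has been studied for constraint satisfaction problems (Ghoshal et al., 2025).

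We use several known techniques. Our leave-one-out lemma is a standard stability argument (Bousquet and Elisseeff, 2002; Zhang, 2003; Shalev-Shwartz and Ben-David, 2014, Chapter 13). Saberi et al. (2024) use the second-moment matrix of unlabeled data to reduce the complexity of a supervised problem on Gaussian mixtures. Our filter serves a related purpose on arbitrary point sets. Encoding a two-prover game as a quadratic program over a polytope goes back to Feige and Lovász (1992) and Bellare and Rogaway (1995). Our second reduction forces pairs of points onto the same side of a hyperplane. Such constraints also underlie Flaxman's hardness result for co-training, reported by Balcan and Blum (2010).

### 1.2 Main contributions

(i) Theorem 4.1 shows that the approximation threshold of the TSVM is $\Theta(1/p)$ for every fixed labeling rate $p$. In the worst case, no efficient use of the unlabeled points improves on ignoring them by more than a universal constant.

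(ii) Theorems 4.2 and 4.3 show that the threshold against the true labeling is $p^{-2/3}$, up to logarithmic factors in $n$ under the randomized Exponential Time Hypothesis (ETH). Here the unlabeled points give a polynomial improvement. The algorithm needs no assumption on the dimension, the margin or the label noise.

(iii) Theorem 4.5 determines the exponent of the approximation threshold when the labeled set is arbitrary.

### 1.3 Notation and definitions

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Norms are Euclidean unless marked otherwise, and constants in $O(\cdot)$ are universal. For a labeled point $(x_i,y_i)$, let $u_i(w)=1-y_i\langle w,x_i\rangle$. The smoothed hinge loss is
$$
h(u)=\begin{cases}0,&u\le0,\\ u^2,&0\le u\le1,\\ 2u-1,&u\ge1.\end{cases}
$$
It is convex and has a $2$-Lipschitz derivative. For all real $u,v$,
$$
(2u-1)_+\le h(u)\le2u_+,\qquad 2u_+\le\tfrac14+4h(u),\qquad h(u+v)\le2h(u)+2v^2. \tag{1}
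$$
The first two statements are checked on each piece. The third follows from convexity, $h(2u)\le4h(u)$ and $h(v)\le v^2$.

## 2 Problem definition

An instance consists of $n\ge2$ rational points $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$ and labels $y\in\{\pm1\}^n$. For a labeled set $S\subseteq[n]$, the TSVM objective is
$$
J_S(w)=\|w\|^2+\sum_{i\in S}\bigl(1-y_i\langle w,x_i\rangle\bigr)_+ +\sum_{i\notin S}\bigl(1-|\langle w,x_i\rangle|\bigr)_+ .
$$
Hyperplanes pass through the origin, and there is no class-balance constraint. Placing fixed positive penalties on the three terms changes all ratios by constant factors. The two benchmarks are
$$
\mathrm{OPT}_S=\min_wJ_S(w),\qquad \mathrm{SVM}=\min_w\Bigl\{\|w\|^2+\sum_{i=1}^nu_i(w)_+\Bigr\}.
$$

Whether or not it is labeled, point $i$ contributes between $(1-|\langle w,x_i\rangle|)_+$ and $u_i(w)_+$ to $J_S(w)$. If $\|w\|<1/2$, every point contributes at least $1/2$. Hence
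$$
\tfrac14\le\mathrm{OPT}_S\le\mathrm{SVM}\le n. \tag{2}
$$

Unless stated otherwise, $S$ contains each index independently with rational probability $p\in(0,1]$. An algorithm receives all the points, $p$, $S$ and $(y_i)_{i\in S}$. It may be randomized, and it returns a vector $\hat w$.

**Definition 2.1.** An algorithm is an *$\alpha$-approximation* if $\mathbb E J_S(\hat w)\le\alpha\,\mathbb E\,\mathrm{OPT}_S$ on every instance. It is *$\alpha$-competitive* if $\mathbb E J_S(\hat w)\le\alpha\,\mathrm{SVM}$ on every instance.

The problem is to find the smallest $\alpha$ of each kind that is attainable in polynomial time.

## 3 Proposed method: Filter-and-Perturb (FP) training

A supervised SVM leaves $O(\mathrm{SVM}/p)$ points near its boundary in expectation. We cannot hope to learn all their labels, but we can spread them out. Isotropic noise would have too large a norm, so we filter it through the second-moment matrix of these points.

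A point with large filtered norm is moved by the filtered noise. A point with small filtered norm can be given a large training weight without harming stability, so most such points can be learned. We repeat this on the points that remain.

Set
$$
\Lambda=600,\quad k=\lceil\log_2n\rceil,\quad B=\bigl\lceil8\sqrt{\ln(2n)}\bigr\rceil,\quad r=4\bigl\lceil(B/p)^{1/3}\bigr\rceil,
$$
$$
q_j=\frac{p}{2(j+1)^2},\qquad a_j=\frac1{(j+1)^4}\qquad(0\le j\le k).
$$

We first extract independent subsamples from $S$. Consider a vector of independent Bernoulli variables with means $q_0,\dots,q_k$. It is nonzero with some probability $p'\le\sum_jq_j<p$. Independently for each $i\in S$, with probability $p'/p$ draw such a vector conditioned on being nonzero. Assign the zero vector to all other indices. Let $S_j$ be the set of indices whose $j$-th coordinate is $1$.

Averaged over $S$, the sets $S_0,\dots,S_k\subseteq S$ are independent, and $S_j$ contains each index independently with probability $q_j$. Write $P_j=S_0\cup\dots\cup S_{j-1}$.

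**Definition 3.1 (FP training).** For each power of two $N\in[1/4,2n]$, construct a candidate as follows.

1. In round $0$, let $w_0$ minimize $\|w\|^2+\sum_{i\in S_0}h(u_i(w))$. Put $V_1=\{i:|\langle w_0,x_i\rangle|<1/2\}$.

2. For $j=1,\dots,k$, stop if $|V_j|<8\Lambda N$. Otherwise execute round $j$. Define
$$
M_j=\frac1{|V_j|}\sum_{i\in V_j}x_ix_i^\top,\qquad F_j=M_j\Bigl(M_j+\frac{I}{\Lambda N}\Bigr)^{-1},
$$
$$
\sigma_j^2=\frac{q_j|V_j|}{\Lambda N},\qquad R_j=\{i\in V_j:\|F_jx_i\|\le\sigma_j\},
$$
$$
f_{j,i}(w)=h(u_i(w))+\mathbf 1\{i\in R_j\}\,\sigma_j^{-2}\,h(u_i(F_jw)).
$$
Let $w_j$ minimize
$$
\Psi_j(w)=\|w\|^2+\sum_{i\in P_j}h(u_i(w))+\sum_{i\in S_j}f_{j,i}(w), \tag{3}
$$
and put $V_{j+1}=\{i\in R_j:|\langle w_j,x_i\rangle|<1/2\}$.

3. Draw independent $\tau_j$ uniform on $[a_j,2a_j]$ and $g_j\sim\mathcal N(0,I)$. With sums taken over the executed rounds, the candidate is
$$
w^{(N)}=r(v+g),\qquad v=\sum_{j\ge0}\tau_jw_j,\qquad g=\frac1B\sum_{j\ge1}a_jF_jg_j. \tag{4}
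$$

Return the vector with the smallest value of $J_S$ among the candidates and $0$.

### 3.1 Model optimization and running time

We have $h(u)=\min\{s^2+2t:s+t\ge u,\ t\ge0\}$. Thus each minimization above is a convex quadratic program with rational data, which can be solved exactly in polynomial time (Kozlov et al., 1980). There are $O(\log^2n)$ such programs. Only index sets pass from one round to the next, so bit lengths do not accumulate.

We analyze the random variables as exact. A vector with $J_S(w)\le n$ has norm at most $\sqrt n$, and $J_S$ is $O(n)$-Lipschitz near that ball. By (2), sampling to inverse-polynomial accuracy therefore preserves the stated bounds.

## 4 Theoretical guarantees and hardness bounds

We begin with the approximation ratio in its usual sense.

**Theorem 4.1.** *Let $w_S$ minimize $\|w\|^2+\sum_{i\in S}h(u_i(w))$. Returning $2w_S$ is an $(8/p)$-approximation. For every fixed $p$, there is no polynomial-time $1/(24p)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

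The proof also shows that if the unlabeled sum in $J_S$ has weight $\lambda\in(0,1]$, the two bounds become $8(1+\lambda/p)$ and $\lambda/(24p)$. So when $\lambda=O(p)$, the supervised solution is already within a constant factor of optimal.

In the hard instances of Theorem 4.1, the true labeling is much worse than the labeling that the TSVM prefers. The next result shows that a gap of this kind is necessary for hardness at scale $1/p$, once $1/p$ is much larger than $\log n$.

**Theorem 4.2.** *For every $p$, FP training runs in polynomial time and is $O(p^{-2/3}\log^{1/3}n)$-competitive.*

This improvement requires the unlabeled points. To see this, let $p\le1/4$, and take $n=\lfloor1/(2p)\rfloor$ positively labeled copies of one random coordinate vector in $\mathbb R^n$. Then $\mathrm{SVM}\le1$, and $S$ is empty with probability at least $1/2$. On that event, any $w$ chosen without seeing the points has expected cost at least $\|w\|^2+n-\sqrt n\|w\|\ge3n/4$. The ratio of such an algorithm is therefore $\Omega(1/p)$.

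The exponent in Theorem 4.2 cannot be improved.

**Theorem 4.3.** *The following statements hold even when the guarantee is required only for large $n$ and linearly separable instances.*

*(a) Fix a rational $b\in(0,1]$ and $\varepsilon>0$, and let $p=1/\lceil n^b\rceil$. No polynomial-time algorithm is $p^{-2/3+\varepsilon}$-competitive unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) Let $p=p(n)\in[1/n,1]$ be computable in time polynomial in $n$. Under the randomized ETH, no polynomial-time algorithm is $(p^{-2/3}/\ln^2n)$-competitive.*

Theorem 4.2 immediately gives an approximation guarantee when the premise of the TSVM holds.

**Corollary 4.4.** *Let $m=pn$ be the expected number of labels. On every instance with $\mathrm{SVM}\le\kappa\,\mathbb E\,\mathrm{OPT}_S$, FP training has approximation ratio $O\bigl(\kappa\,(n/m)^{2/3}\log^{1/3}n\bigr)$.*

Finally, we remove the assumption that $S$ is random.

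**Theorem 4.5.** *There is a randomized polynomial-time algorithm with $\mathbb EJ_S(\hat w)\le O(n^{2/3})\,\mathrm{OPT}_S$ for every instance and every fixed $S$. For every $\varepsilon>0$, approximating $\mathrm{OPT}_S$ within a factor $n^{2/3-\varepsilon}$ is NP-hard.*

## 5 Conclusion

Random labels make the TSVM easier to optimize, by an amount that depends on the benchmark. Against the TSVM optimum, the threshold is $\Theta(1/p)$ and supervised training attains it. Against the true labeling, the exponent falls to $2/3$, and attaining it requires the unlabeled points.

Three questions remain. Theorems 4.2 and 4.3 differ by a polylogarithmic factor in $n$. The lower bound in Theorem 4.1 is for fixed $p$, and we have not located the transition to the $n^{2/3}$ bound as $p$ decreases with $n$. Our penalties are also fixed, so the hard-margin TSVM with random labels is not covered.

## References

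- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. *JACM*, 2010.
- M. Bellare, P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 1995.
- K. Bennett, A. Demiriz. Semi-supervised support vector machines. *NIPS*, 1998.
- A. Blum, M.-F. Balcan. Open problems in efficient semi-supervised PAC learning. *COLT*, 2007.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
- O. Chapelle, V. Sindhwani, S. S. Keerthi. Optimization techniques for semi-supervised support vector machines. *JMLR*, 2008.
- R. Collobert, F. Sinz, J. Weston, L. Bottou. Large scale transductive SVMs. *JMLR*, 2006.
- T. De Bie, N. Cristianini. Convex methods for transduction. *NIPS*, 2003.
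- U. Feige, L. Lovász. Two-prover one-round proof systems: their power and their problems. *STOC*, 1992.
- S. Ghoshal, K. Makarychev, Y. Makarychev. Constraint satisfaction problems with advice. *SODA*, 2025.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- T. Joachims. Transductive inference for text classification using support vector machines. *ICML*, 1999.
- Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, O. Weinstein. Unsupervised SVMs: on the complexity of the furthest hyperplane problem. *COLT*, 2012. Preprint arXiv:1107.1358.
- M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 1980.
- Z.-Q. Luo, N. Sidiropoulos, P. Tseng, S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM Journal on Optimization*, 2007.
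- R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
- A. H. Saberi, A. Najafi, A. Heidari, M. H. Movasaghinia, S. A. Motahari, B. H. Khalaj. Out-of-domain unlabeled data improves generalization. *ICLR*, 2024.
- S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
- T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 2003.

## Appendix A. Auxiliary definitions

**Definition A.1 (Label Cover).** An instance is a bipartite graph $(U,U',E)$, alphabets $\Sigma$ for $U$ and $\Sigma'$ for $U'$, and maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$. An assignment of symbols to vertices satisfies $e=(v,v')$ if $\pi_e$ maps the symbol of $v$ to the symbol of $v'$. The *value* of the instance is the largest fraction of edges satisfied by one assignment.

We use the following theorem (Arora et al., 1998; Raz, 1998). For every $\delta>0$ there are finite alphabets for which it is NP-hard to distinguish value $1$ from value at most $\delta$.

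**Definition A.2 (Randomized ETH).** This hypothesis states that, for some $c>0$, no bounded-error randomized algorithm decides satisfiability of 3CNF formulas with $\nu$ variables and at most $\nu$ clauses in time $O(2^{c\nu})$. The restriction on the number of clauses loses no generality, by sparsification (Impagliazzo et al., 2001) and padding with unused variables.

## Appendix B. Proof of theorems

### Proof of Theorem 4.1

*Upper bound.* By (1), the objective minimized by $w_S$ has minimum at most $2\,\mathrm{OPT}_S$. Since $u_i(2w)=2u_i(w)-1$, (1) also gives
$$
J_S(2w_S)\le4\|w_S\|^2+\sum_{i=1}^nh(u_i(w_S)).
$$
Apply Auxiliary Lemma 1 with $\beta=2$, $q=p$ and $G=0$. Then
$$
\mathbb EJ_S(2w_S)\le\frac4p\,\mathbb E\Bigl[\|w_S\|^2+\sum_{i\in S}h(u_i(w_S))\Bigr]\le\frac8p\,\mathbb E\,\mathrm{OPT}_S.
$$

*The reduction.* Take a Label Cover instance with $\delta=p^2/20$. Let $s$ be the larger alphabet size, and let $K=\lceil7s/\delta\rceil$. Introduce a real variable $\rho$, and a variable $z_v(c)$ for each vertex $v$ and each symbol $c$ of its alphabet. Let $\mathcal L$ consist of the linear forms
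$$
z_v(c),\qquad \pm\Bigl(\sum_cz_v(c)-\rho\Bigr),\qquad \pm\Bigl(z_{v'}(c')-\sum_{c:\pi_e(c)=c'}z_v(c)\Bigr).
$$
The first two kinds range over all vertices, and the last ranges over $e=(v,v')\in E$ and $c'\in\Sigma'$. We use three kinds of points, each described by a linear form.

- *Constraint points.* For each $\ell\in\mathcal L$, take $\lceil Q/p\rceil$ copies of $\rho+K\ell$, with label $+1$.
- *Scale points.* Take $Q$ copies of $\rho$, with label $-1$.
- *Test points.* For each edge $(v,v')$ and each $\chi\in\{\pm1\}^{\Sigma'}$, take $Q/(|E|2^{|\Sigma'|})$ copies of $\sum_{c'}\chi(c')z_{v'}(c')$, with label $+1$. There are $Q$ test points in total.

Let the integer $\Gamma$ bound the norms of all coefficient vectors. Each point is its coefficient vector divided by $\Gamma$. Writing $w=\Gamma(\rho,z)$, the inner product of $w$ with a point is the value of its form. Choose $Q$ to be the least multiple of $|E|2^{|\Sigma'|}$ with
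$$
pQ\ge\Gamma^2(1+|U|+|U'|)\quad\text{and}\quad pQ\ge8\ln\bigl(3(|\mathcal L|+1)\bigr).
$$
For fixed $p$, the points and all their labels are computable in polynomial time.

*Completeness.* Suppose the value is $1$. Set $\rho=1$, and let each $z_v$ be the indicator of the symbol of $v$ in a satisfying assignment. Every constraint form is at least $1$, so constraint points cost nothing. All other forms equal $\pm1$, so they cost nothing when unlabeled. The expected costs of the labeled scale points and labeled test points are $2pQ$ and $pQ$. Also $\|w\|^2\le pQ$. Therefore $\mathbb E\,\mathrm{OPT}_S\le4pQ$.

*Soundness.* Suppose the value is at most $\delta$. By the Chernoff bound, with probability at least $1-(|\mathcal L|+1)e^{-pQ/8}\ge2/3$, the set $S$ contains at least $Q/2$ copies of every constraint point and at least $pQ/2$ scale points. We show that $\mathrm{OPT}_S\ge Q/2$ on this event.

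Assume that $J_S(w)<Q/2$. The constraint points force $\rho+K\ell>0$ for every $\ell\in\mathcal L$. Since $\mathcal L$ contains a form and its negative, $\rho>0$. The scale points then force $\rho<1/p$.

Put $\zeta=z/\rho$. Every entry of $\zeta_v$ is at least $-1/K$, and the entries sum to within $1/K$ of $1$. Let $\mu_v$ be the probability vector obtained by normalizing the positive part of $\zeta_v$. Taking the positive part changes $\zeta_v$ by at most $s/K$ in $\ell_1$ norm, and normalizing changes it by at most $(s+1)/K$ more. Thus $\|\mu_v-\zeta_v\|_1\le3s/K$.

Write $\pi_e\mu_v$ for the image distribution. The edge constraints give
$$
\|\pi_e\mu_v-\mu_{v'}\|_1\le\frac{3s+s+3s}K\le\delta.
$$
Draw the symbol of each vertex $v$ independently from $\mu_v$. Edge $e$ is satisfied with probability $\langle\pi_e\mu_v,\mu_{v'}\rangle\ge\|\mu_{v'}\|^2-\delta$. Averaging over edges gives $\mathbb E_e\|\mu_{v'}\|^2\le2\delta$, and so
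$$
\mathbb E_e\|\zeta_{v'}\|^2\le4\delta+2(3s/K)^2\le5\delta.
$$
The mean square of the test forms is $\rho^2\,\mathbb E_e\|\zeta_{v'}\|^2\le5\delta/p^2=1/4$. Their mean absolute value is at most $1/2$, so they cost at least $Q/2$. This is a contradiction.

*The decision procedure.* Sample $S$, run a $1/(24p)$-approximation, and accept if $J_S(\hat w)<Q/2$. If the value is $1$, then $\mathbb EJ_S(\hat w)\le Q/6$, so we accept with probability at least $2/3$. If the value is at most $\delta$, we accept with probability at most $1/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Weighted objective.* With weight $\lambda$ on the unlabeled sum, the cost of $2w_S$ is at most $4\|w_S\|^2+\sum_{i\in S}h(u_i(w_S))+\lambda\sum_ih(u_i(w_S))$. The same lemma gives ratio $8(1+\lambda/p)$. In the reduction, the completeness bound is unchanged and the soundness bound becomes $\lambda Q/2$. This gives $\lambda/(24p)$. ∎

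### Proof of Theorem 4.2

By (2), the algorithm tries some $N$ with $\mathrm{SVM}\le N\le2\,\mathrm{SVM}$. Fix this $N$ and write $w=w^{(N)}$. If round $j$ is not executed, set $V_{j+1}=\emptyset$. Sums over $j$ run over the executed rounds.

*The undecided sets.* Every $i\in V_1$ has $h(u_i(w_0))\ge1/4$. Parts (b) and (d) of Auxiliary Lemma 3 therefore give
$$
\mathbb E|V_j|\le2^{1-j}\min\{n,\ 288N/p\}\qquad(1\le j\le k+1). \tag{5}
$$
Let $V_*$ be the set produced by the last executed round. Either $|V_*|<8\Lambda N$ or $V_*=V_{k+1}$. Hence $\mathbb E|V_*|\le8\Lambda N+1=O(N)$.

*The norm.* By Minkowski's inequality and Auxiliary Lemma 3(a),
$$
\bigl(\mathbb E\|v\|^2\bigr)^{1/2}\le4\sqrt N\sum_{j=0}^ka_j=O(\sqrt N).
$$
By Auxiliary Lemma 2, $\operatorname{tr}F_j^2\le\Lambda N/4$, so $\mathbb E\|g\|^2=O(N)$. Thus
$$
\mathbb E\|w\|^2=O(r^2N). \tag{6}
$$

*A pointwise margin bound.* Define $H_i=\sum_ja_jh(u_i(w_j))$. Since $a_j/q_j=2/(p(j+1)^2)$, parts (b) and (c) of Auxiliary Lemma 3 imply
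$$
\mathbb E\sum_{i=1}^nH_i=O(N/p),\qquad \mathbb E\sum_{i\in S}H_i=O(N). \tag{7}
$$
Since $\tau_0\in[1,2]$, (1) gives
$$
\tau_0y_i\langle w_0,x_i\rangle\ge1-2u_i(w_0)_+\ge\tfrac34-4h(u_i(w_0)).
$$
For $j\ge1$,
$$
\tau_jy_i\langle w_j,x_i\rangle\ge-2a_j\bigl(u_i(w_j)-1\bigr)_+\ge-a_jh(u_i(w_j)).
$$
Summing, $y_i\langle v,x_i\rangle\ge3/4-4H_i$ for every value of the $\tau_j$.

Let $\mathcal E$ be the event that $|\langle g,x_i\rangle|\le1/4$ for all $i$. Given the subsamples, each $\langle g,x_i\rangle$ is a centered Gaussian with variance at most $B^{-2}\sum_{j\ge1}a_j^2\le B^{-2}$. So
$$
\Pr(\mathcal E^c)\le2ne^{-B^2/32}\le\frac1{2n}.
$$
On $\mathcal E$ we have $y_i\langle w,x_i\rangle\ge r(1/2-4H_i)$. Since $r\ge4$, it follows that
$$
u_i(w)_+\le r\bigl(4H_i-\tfrac14\bigr)_+ . \tag{8}
$$

*The labeled points.* By (7) and (8),
$$
\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sum_{i\in S}u_i(w)_+\Bigr]=O(rN). \tag{9}
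$$

*The unlabeled points.* Their cost is at most the number of indices with $|\langle w,x_i\rangle|<1$. Condition on $S$ and the subsamples, and let $\eta_i$ be the conditional probability of $\mathcal E\cap\{|\langle w,x_i\rangle|<1\}$. Every index falls into one of four cases.

1. *$i\notin V_1$.* If $H_i\le1/16$, then $\eta_i=0$ by (8). Otherwise, condition on everything except $\tau_0$. Then $\langle w,x_i\rangle$ is uniform on an interval of length at least $r/2$, so $\eta_i\le4/r$. In both situations, $\eta_i\le64H_i/r$.

2. *$i\in R_j\setminus V_{j+1}$ for an executed round $j\ge1$.* The same argument with $\tau_j$ gives $\eta_i\le4/(ra_j)$.

3. *$i\in V_j\setminus R_j$ for an executed round $j\ge1$.* Condition on everything except $g_j$. Then $\langle w,x_i\rangle$ is Gaussian with standard deviation at least $ra_j\sigma_j/B$. Hence $\eta_i\le B/(ra_j\sigma_j)$.

4. *$i\in V_*$.* We use $\eta_i\le1$.

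Since $|V_j|/\sigma_j=\sqrt{\Lambda N|V_j|/q_j}$, these bounds give
$$
\sum_i\eta_i\le\frac{64}r\sum_iH_i+\sum_{j\ge1}\frac1{ra_j}\Bigl(4|V_j|+B\sqrt{\Lambda N|V_j|/q_j}\Bigr)+|V_*|.
$$
By (5) and Jensen's inequality, the $j$-th term of the middle sum has expectation
$$
O\Bigl((j+1)^5\,2^{-j/2}\,\frac{BN}{pr}\Bigr).
$$
This is summable over $j$. Together with (7), it yields
$$
\mathbb E\sum_i\eta_i=O\Bigl(\frac{BN}{pr}+N\Bigr). \tag{10}
$$

*Combining the bounds.* The output costs at most $J_S(w)$ on $\mathcal E$, and at most $J_S(0)=n$ always. By (6), (9) and (10),
$$
\mathbb EJ_S(\hat w)=O\Bigl(r^2N+\frac{BN}{pr}\Bigr)=O\bigl((B/p)^{2/3}N\bigr)=O\bigl(p^{-2/3}\log^{1/3}n\bigr)\,\mathrm{SVM}.
$$
The running time was established in Section 3.1. ∎

### Proof of Theorem 4.3

Take a 3CNF formula with $\nu$ variables and at most $\nu$ clauses. Suppose $32\nu\le1/p\le n$, and put
$$
D=\Bigl\lfloor\frac1{2p\nu}\Bigr\rfloor-1\ \ge\ \frac1{4p\nu}\ \ge\ 8.
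$$
Then $2\nu(D+1)\le1/p\le n$, so Auxiliary Lemma 4 gives a set of $n$ points.

Let $\mathcal A$ be the event that $S$ contains no variable point. Then $\Pr(\mathcal A)\ge1-p\nu(D+1)\ge1/2$. Sample $S$ conditioned on $\mathcal A$, report the label $+1$ on all of $S$, and run an $\alpha$-competitive algorithm within its polynomial time bound. Accept if $J_S(\hat w)<D^{2/3}/16$.

If the formula is unsatisfiable, we never accept. If it is satisfiable, the input has exactly the distribution generated by the labeling of Auxiliary Lemma 4(a), conditioned on $\mathcal A$. Since $J_S\ge0$,
$$
\mathbb E[J_S(\hat w)\mid\mathcal A]\le2\alpha\,\mathrm{SVM}\le64\alpha\nu.
$$
By Markov's inequality, we accept with probability at least $2/3$ whenever $64\alpha\nu\le D^{2/3}/48$. A sufficient condition is
$$
\alpha\le\frac{p^{-2/3}}{8000\,\nu^{5/3}}. \tag{11}
$$

For (a), we may assume $\varepsilon<2/3$. Take $n=\nu^t$ for a fixed integer $t\ge2/(b\varepsilon)$. Then $p^{\varepsilon}\le\nu^{-2}$ and $1/p\ge\nu^3$. For large $\nu$, both $32\nu\le1/p$ and (11) hold with $\alpha=p^{-2/3+\varepsilon}$. The procedure runs in time polynomial in $\nu$.

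For (b), note that every competitive ratio is at least $1$. Indeed, $\mathrm{OPT}_S=\mathrm{SVM}$ for all $S$ when the instance consists of copies of one labeled unit vector. So an algorithm with $\alpha=p^{-2/3}/\ln^2n$ can exist only if $1/p\ge\ln^3n$ for large $n$. Take $n=2^{\lceil\nu^{0.9}\rceil}$. Then $\ln^2n=\Omega(\nu^{1.8})$, so $32\nu\le1/p$ and (11) hold for large $\nu$. The procedure runs in time $2^{O(\nu^{0.9})}$, which contradicts the randomized ETH. ∎

### Proof of Theorem 4.5

*Lower bound.* Apply Auxiliary Lemma 4 with $S=\emptyset$, $n=\nu^t$ and $D=\lfloor n/(2\nu)\rfloor-1$. The optima in the two cases differ by a factor $\Omega(n^{2/3}\nu^{-5/3})$. This exceeds $n^{2/3-\varepsilon}$ for a sufficiently large fixed $t$ and all large $\nu$.

*Upper bound.* By trying all powers of two in $[1/4,2n]$ and keeping the best output, we may assume that we know $N\in[\mathrm{OPT}_S,2\,\mathrm{OPT}_S]$. Let $\bar w$ minimize $\|w\|^2+\sum_{i\in S}u_i(w)_+$. The minimum is at most $N$.

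Consider the semidefinite program
$$
\min_{W\succeq0}\ \operatorname{tr}W+\frac12\sum_{i\notin S}\bigl(1-x_i^\top Wx_i\bigr)_+ .
$$
Since $(1-t^2)_+\le2(1-|t|)_+$, its objective at $ww^\top$ is at most $J_S(w)$. Solving to additive error $1/4$ gives $W\succeq0$ with objective at most $2N$. So $\operatorname{tr}W\le2N$, and all but at most $8N$ unlabeled points satisfy $x_i^\top Wx_i\ge1/2$. Call these points *regular*.

Draw $\xi\sim\mathcal N(0,W)$, let $L=\lceil n^{1/3}\rceil$, and put
$$
w=L\Bigl(2\bar w+\frac{\xi}{4\sqrt N}\Bigr).
$$
With probability at least $7/8$ we have $\|\xi\|\le4\sqrt N$. On that event, $\|w\|^2\le16L^2N$ and $y_i\langle w,x_i\rangle\ge L(1-2u_i(\bar w))$ for $i\in S$. The labeled points then cost at most $2LN$.

A regular point satisfies $|\langle w,x_i\rangle|<1$ with probability at most $5\sqrt N/L$. By Markov's inequality, with probability at least $3/4$ there are at most $20n\sqrt N/L$ such points. Therefore, with probability at least $1/2$,
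$$
J_S(w)\le16L^2N+2LN+8N+\frac{20n\sqrt N}L=O(n^{2/3}N),
$$
where we used $\sqrt N\le2N$. Return the best of $\lceil\log_2n\rceil$ independent trials and $0$. All trials fail with probability at most $1/n$, which adds at most $1\le4N$ to the expected cost. ∎

## Appendix C. Auxiliary lemmas

**Auxiliary Lemma 1.** *Let $G:\mathbb R^d\to\mathbb R$ be convex. Let $f_1,\dots,f_n$ be nonnegative convex functions with $\beta$-Lipschitz gradients. Let $T$ contain each index independently with probability $q$, and let $w_T$ minimize $\Psi_T(w)=\|w\|^2+G(w)+\sum_{i\in T}f_i(w)$. Then*
$$
q\,\mathbb E\sum_{i=1}^nf_i(w_T)\le(1+\beta/2)^2\,\mathbb E\sum_{i\in T}f_i(w_T).
$$

*Proof.* Fix $T$ and $i\notin T$. Write $w=w_T$, $w'=w_{T\cup\{i\}}$ and $\gamma=\nabla f_i(w')$. We have $0\in\partial\Psi_T(w)$ and $-\gamma\in\partial\Psi_T(w')$. Since $\Psi_T$ is $2$-strongly convex, $2\|w'-w\|^2\le\langle-\gamma,w'-w\rangle$. Hence $\|w'-w\|\le\|\gamma\|/2$.

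Smoothness gives $0\le f_i(w'-\gamma/\beta)\le f_i(w')-\|\gamma\|^2/(2\beta)$, so $\|\gamma\|^2\le2\beta f_i(w')$. Using smoothness again,
$$
f_i(w)\le f_i(w')+\frac{\|\gamma\|^2}2+\frac{\beta\|\gamma\|^2}8\le(1+\beta/2)^2f_i(w').
$$
The resulting bound $f_i(w_T)\le(1+\beta/2)^2f_i(w_{T\cup\{i\}})$ also holds when $i\in T$. The set $T\cup\{i\}$ is independent of the event $i\in T$. Therefore $q\,\mathbb Ef_i(w_{T\cup\{i\}})=\mathbb E[\mathbf 1\{i\in T\}f_i(w_T)]$. Summing over $i$ proves the lemma. ∎

**Auxiliary Lemma 2.** *In every executed round $j\ge1$, the matrix $F_j$ is symmetric, $0\preceq F_j\preceq I$, and $\operatorname{tr}F_j^2\le\Lambda N/4$. Moreover, for every $w$,*
$$
\sum_{i\in V_j}\bigl(u_i(w)-u_i(F_jw)\bigr)^2\le\frac{|V_j|\,\|w\|^2}{4\Lambda N}.
$$

*Proof.* Put $\theta=1/(\Lambda N)$. On an eigenvector of $M_j$ with eigenvalue $t\ge0$, the matrix $F_j$ acts as multiplication by $t/(t+\theta)$. Since $(t+\theta)^2\ge4t\theta$,
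$$
\frac{t^2}{(t+\theta)^2}\le\frac t{4\theta},\qquad \frac{t\,\theta^2}{(t+\theta)^2}\le\frac\theta4.
$$
The first inequality and $\operatorname{tr}M_j\le1$ bound the trace. The second bounds the sum, which equals $|V_j|\,w^\top(I-F_j)M_j(I-F_j)w$. ∎

**Auxiliary Lemma 3.** *Suppose $\mathrm{SVM}\le N$. Let $\mathbb E_j$ denote expectation given $S_0,\dots,S_{j-1}$. If round $j\ge0$ is executed, then:*

*(a) $\mathbb E_j\|w_j\|^2\le4N$;*

*(b) $\mathbb E_j\sum_{i=1}^nh(u_i(w_j))\le36N/q_j$;*

*(c) $\mathbb E_j\sum_{i\in S}h(u_i(w_j))\le40Np/q_j$;*

*(d) if $j\ge1$, then $\mathbb E_j|V_{j+1}|\le|V_j|/2$.*

*Proof.* Round $0$ is the case of (3) with $P_0=R_0=\emptyset$. The conditioning determines whether round $j$ is executed. It also determines $P_j$ and the functions $f_{j,i}$, and it is independent of $S_j$.

Let $w^*$ attain $\mathrm{SVM}$. For $j\ge1$, (1), Auxiliary Lemma 2 and $|V_j|\ge8\Lambda N$ give
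$$
\sum_{i\in R_j}h(u_i(F_jw^*))\le2\sum_{i\in V_j}h(u_i(w^*))+\frac{|V_j|}{2\Lambda}\le4N+\frac{|V_j|}{2\Lambda}\le\frac{|V_j|}\Lambda.
$$
Since $q_j\sigma_j^{-2}=\Lambda N/|V_j|$, the filtered terms contribute at most $N$ to $\mathbb E_j\Psi_j(w^*)$. Using $q_j\le1/2$, we obtain for every $j\ge0$
$$
\mathbb E_j\Psi_j(w_j)\le\mathbb E_j\Psi_j(w^*)\le\|w^*\|^2+2(1+q_j)\sum_iu_i(w^*)_++N\le4N. \tag{12}
$$
This proves (a).

The first term of $f_{j,i}$ has a $2$-Lipschitz gradient. So does the second, because $u_i(F_jw)=1-y_i\langle w,F_jx_i\rangle$ and $\|F_jx_i\|\le\sigma_j$ on $R_j$. Apply Auxiliary Lemma 1 with $\beta=4$ and $G(w)=\sum_{i\in P_j}h(u_i(w))$. With (12), it gives
$$
\mathbb E_j\sum_{i=1}^nf_{j,i}(w_j)\le\frac{36N}{q_j}. \tag{13}
$$
This proves (b).

For (c), the indices in $P_j\cup S_j$ contribute at most $\Psi_j(w_j)$. Let $\bar p\le p$ be the unconditional probability that a fixed index lies in $P_j\cup S_j$. Different indices are sampled independently. So, given $S_0,\dots,S_j$, an index outside $P_j\cup S_j$ belongs to $S$ with probability $(p-\bar p)/(1-\bar p)\le p$. By (12) and (b), the expected total is at most $4N+36Np/q_j\le40Np/q_j$.

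For (d), inequality (13) gives
$$
\mathbb E_j\sum_{i\in R_j}h(u_i(F_jw_j))\le\frac{36N\sigma_j^2}{q_j}=\frac{36|V_j|}\Lambda.
$$
Every $i\in V_{j+1}$ has $h(u_i(w_j))\ge1/4$. By (1), Auxiliary Lemma 2 and (a),
$$
\mathbb E_j|V_{j+1}|\le4\,\mathbb E_j\sum_{i\in R_j}h(u_i(w_j))\le8\cdot\frac{36|V_j|}\Lambda+8\cdot\frac{|V_j|}\Lambda=\frac{296}{600}|V_j|\le\frac{|V_j|}2.\qquad∎
$$

**Auxiliary Lemma 4.** *Take a 3CNF formula with $\nu$ variables and at most $\nu$ clauses, and integers $D\ge8$ and $n\ge2\nu(D+1)$. In time polynomial in $n$ one can construct $n$ points in the unit ball, of which $\nu(D+1)$ are called variable points, with the following properties.*

*(a) If the formula is satisfiable, there is a linearly separable labeling with $\mathrm{SVM}\le32\nu$ that equals $+1$ on all points other than the variable points.*

*(b) If the formula is unsatisfiable, then $J_S(w)\ge D^{2/3}/16$ for every labeling, every $S$ and every $w$.*

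*Proof.* We may assume that every clause has three literals, allowing repetitions. Use coordinates $(\rho,z_1,\dots,z_\nu)$, and identify each literal with $z_l$ or $-z_l$. Consider the following pairs of linear forms:

- $(3z_l-2\rho,\ 3z_l+2\rho)$ for each variable $l$;
- $(\rho,\ 2\rho+\ell_1+\ell_2+\ell_3)$ for each clause with literals $\ell_1,\ell_2,\ell_3$.

For each pair $(\varphi,\psi)$, include the $D+1$ forms $(1-t/D)\varphi+(t/D)\psi$ with $t=0,\dots,D$. Those that come from variables give the variable points. Add copies of $\rho$ until there are $n$ forms. Every coefficient vector has norm less than $4$, and the points are these vectors divided by $4$. Writing $w=4(\rho,z)$, the inner product of $w$ with a point is the value of its form.

For (a), take $\rho=1$ and a satisfying assignment $z\in\{\pm1\}^\nu$. In each pair, both forms have the same sign and absolute value at least $1$. The sign is positive for clause pairs. Label each point by the sign of its form. All hinge losses vanish, and $\|w\|^2=16(\nu+1)\le32\nu$.

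For (b), we first show that every $(\rho,z)$ has a pair with $\varphi\psi\le0$. Suppose not. Then $\rho\ne0$, and after negating $(\rho,z)$ if necessary we have $\rho>0$. The variable pairs give $|z_l|>2\rho/3$ for every $l$. The clause pairs give $\ell_1+\ell_2+\ell_3>-2\rho$, so every clause has a positive literal. The signs of $z$ would then satisfy the formula, which is impossible.

If $\|w\|>D^{1/3}$, the claimed bound is immediate. Otherwise take a pair with $\varphi\psi\le0$. Its interpolating form vanishes at some real $t_0\in[0,D]$. As a function of $t$, this form has slope at most $2\|w\|/D\le2D^{-2/3}$ in absolute value. Its absolute value is therefore at most $1/2$ whenever $|t-t_0|\le D^{2/3}/4$.

At least $\lfloor D^{2/3}/4\rfloor\ge D^{2/3}/8$ integers in $[0,D]$ satisfy this condition. Each corresponding point costs at least $1/2$, whether or not it is labeled. Hence $J_S(w)\ge D^{2/3}/16$. ∎
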